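# System Interpolation for Nondegenerate Polynomial Systems: A Sharp Actuation Threshold Near Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** System interpolation, introduced by Pirastehzad and Besselink for linear systems, asks that every trajectory of a discrete-time model be realized by a piecewise polynomial trajectory of a continuous-time system. We determine how far it extends to systems $\dot x=F(x)+Bu$ with polynomial drift, $n$ states and $m$ inputs, under a generic nondegeneracy condition. We call interpolation *tight* at an equilibrium if nearby data have interpolants that stay nearby. Let $d_1,\dots,d_{n-m}$ be the degrees of the unactuated equations. If $m\le\sum_i(d_i-1)$, then tight interpolation fails at almost every equilibrium, for every order, sampling time and discrete-time model. If $m>\sum_i(d_i-1)$, then one order gives tight interpolation at all equilibria that have a controllable linearization and lie outside a bounded set. This holds for every sampling time and every continuous model that fixes the equilibrium. For equal degrees $d$, the threshold is $m>(1-1/d)n$. We also prove lower bounds without tightness. In particular, if $m\le n/2$, almost every quadratic perturbation of a linear system interpolates no discrete-time system at any order.

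## I. Introduction

Controllers for complex specifications are often planned in discrete time and executed in continuous time. Pirastehzad and Besselink [1] formalized the link between these stages as *system interpolation*: each planned input-state trajectory must extend to an exact trajectory of the plant that is polynomial between samples. For linear systems, they characterize this property by a subspace inclusion and use it to bound inter-sample violations of a specification.

The definition makes sense for nonlinear plants. Polynomial dynamics are the natural next class, since substituting a polynomial trajectory still gives finitely many equations in finitely many coefficients. One might expect a higher order, or a better discrete-time model, to absorb the nonlinearity. This paper shows that the decisive resource is instead the number of inputs.

### A. Related Works

Polynomial parametrizations are common for linear systems [2] and for flat systems [3]. In the flat case, polynomial flat outputs need not give polynomial states and inputs. Collocation methods use polynomial states, but impose the dynamics at finitely many nodes [4], [5]. Quadratic terms are known to obstruct local controllability when the linearization is uncontrollable [6]. The obstruction found here also applies when it is controllable. To our knowledge, no characterization of system interpolation for nonlinear systems has been given.

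Our tools come from the theory of rational curves [7]–[10]. The closest work is that of Chen and Zhu [11], who study polynomial curves on open varieties over algebraically closed fields. They relate covering families to free curves, and they construct very free curves by deforming curves at infinity. Section III adapts these ideas, and the gluing technique of [7], to real coefficients by means of a theorem of Kollár [10]. Those works concern algebraic equations. The new step here is to connect such curves, in both directions, with trajectories of a control system.

### B. Contributions

First, we characterize tight interpolation for nondegenerate systems (Theorem 1). At almost every equilibrium with a controllable linearization, it is possible exactly when the equilibrium lies on a nonconstant polynomial curve of equilibria.

Second, we derive the actuation threshold stated in the abstract (Theorem 2). It is sharp for every nondegenerate system that has an unbounded equilibrium set and a controllable linearization at some equilibrium (Corollary 1).

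Third, we prove lower bounds for the definition of [1] itself, without tightness. A nondegenerate system whose unactuated equations have degree $d$ needs $m>\frac{2d-3}{2d-1}n$ inputs (Theorem 3). Almost every quadratic system needs $m>n/2$ inputs (Theorem 4), which agrees with the threshold.

Section II states the problem, and Section III develops the required facts about curves. Sections IV and V prove the characterization and the threshold. Section VI removes tightness, Section VII gives examples, and Section VIII concludes.

### C. Notation

We write $\mathcal P_k^n$ for the real polynomials of degree at most $k$ with values in $\mathbb R^n$, and set $\mathcal P_k=\mathcal P_k^1$. Projective space is $\mathbb P^k$, the Euclidean norm is $|\cdot|$, and $Df$ is the Jacobian of $f$. Null sets on a manifold refer to its volume measure. We use the implicit function theorem in its surjective form: a zero persists continuously under changes of parameters if the derivative in the unknowns is onto.

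## II. Problem Statement

Consider $\dot x=F(x)+Bu$, where $F$ is a real polynomial map and $B\in\mathbb R^{n\times m}$ has rank $m$, with $1\le m<n$. Put $r=n-m$ and choose linear coordinates in which $B=\operatorname{col}(0,I_m)$. With $E=[I_r\ \ 0]$, $Q=[0\ \ I_m]$, $f=EF$ and $g=QF$, the system becomes

$$
\Sigma_c:\qquad E\dot x=f(x),\qquad u=Q\dot x-g(x). \tag{1}
$$

A *polynomial trajectory* is a polynomial solution $x$ of the first equation. The second equation then determines a polynomial input.

Let $d_i\ge1$ be the degree of $f_i$, and let $h_i$ be its homogeneous part of degree $d_i$. We define the *excess degree*

$$
e=\sum_{i=1}^r(d_i-1).
$$

The equilibria form the set $\mathcal V=\{a\in\mathbb R^n: f(a)=0\}$, with equilibrium inputs $u_a=-g(a)$. We call $a\in\mathcal V$ *controllable* if the pair $(DF(a),B)$ is controllable.

**Definition 1.** The system $\Sigma_c$ is *nondegenerate* if $Df$ has rank $r$ at every complex zero of $f$, and $Dh$ has rank $r$ at every nonzero complex zero of $h$.

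By Bertini's theorem, this holds outside a proper algebraic subset of the coefficient space. It makes $\mathcal V$ a manifold of dimension $m$, possibly empty. Controllable linear systems are nondegenerate and have $e=0$.

The discrete-time model is

$$
\Sigma_d:\qquad x_d(i+1)=G(x_d(i),u_d(i)),
$$

with an arbitrary map $G$. For a sampling time $\tau>0$, an *$N$-th order interpolant* of the data $(x_0,u_0,u_1)$ is a solution $(x,u)\in\mathcal P_N^n\times\mathcal P_N^m$ of (1) with

$$
x(0)=x_0,\quad x(\tau)=G(x_0,u_0),\quad u(0)=u_0,\quad u(\tau)=u_1 .
$$

**Definition 2.** The system $\Sigma_c$ is an *$N$-th order interpolator* of $\Sigma_d$ if all data have an $N$-th order interpolant. It is a *tight $N$-th order interpolator at $a\in\mathcal V$* if for every $\varepsilon>0$, all data sufficiently close to $(a,u_a,u_a)$ have an $N$-th order interpolant with $|x(t)-a|\le\varepsilon$ on $[0,\tau]$.

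The first notion is that of [1], in the single-step form of [1, Proposition 1]. Longer horizons follow by concatenation.

The second notion asks only for local interpolation, but adds a weak form of the inter-sample estimate in [1, Theorem 4]. In the linear setting of [1], interpolants can be chosen linearly in the data, so every interpolator is tight at the origin. Tightness forces $G$ to be continuous at $(a,u_a)$ with $G(a,u_a)=a$. We call such models *compatible with $a$*.

## III. Curves of Equilibria

Throughout this section, $\Sigma_c$ is nondegenerate.

Let $M(t)$ be a real $p\times(p+\ell)$ polynomial matrix with row degrees $\rho_i$. It is *minimal* if it has rank $p$ for every $t\in\mathbb C$ and its matrix of leading row coefficients has rank $p$. By Forney's theory of dual minimal bases [12], the polynomial kernel of such a matrix has an $\mathbb R[t]$-basis $b_1,\dots,b_\ell$ whose degrees $\nu_j$ satisfy

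$$
\sum_j\nu_j=\sum_i\rho_i,\qquad \deg\sum_j q_jb_j=\max_j(\deg q_j+\nu_j) \tag{2}
$$

for all scalar polynomials $q_j$. We put $\nu(M)=\max_j\nu_j$.

**Lemma 1.** *Let $M$ be minimal and let $k\ge0$.*

1. *We have $\nu(M)\le k$ if and only if the kernel contains $\ell$ vectors of degree at most $k$ that are independent over $\mathbb R(t)$.*
2. *The map $M:\mathcal P_k^{p+\ell}\to\bigoplus_i\mathcal P_{k+\rho_i}$ is onto if and only if $\nu(M)\le k+1$.*
3. *If $\nu(M)\le k$ and the kernel contains a nonzero vector of degree less than $k$, then $\sum_i\rho_i<\ell k$.*

*Proof.* By (2), kernel vectors of degree at most $k$ involve only those $b_j$ with $\nu_j\le k$. This gives 1) and, together with the sum formula, 3). In 2), the kernel has dimension $\sum_j\max(k+1-\nu_j,0)$. The dimension of the domain minus that of the target is $\sum_j(k+1-\nu_j)$. The map is onto exactly when these numbers agree. ∎

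An *equilibrium curve* is a nonconstant real polynomial $\gamma$ with $f(\gamma(t))\equiv0$. It passes *through $a$* if $\gamma(0)=a$. If $\gamma$ has degree $L$ and leading coefficient $c$, then $h(c)=0$. By nondegeneracy, $Df(\gamma)$ is minimal, with row degrees $(d_i-1)L$ and leading matrix $Dh(c)$.

We write $\nu(\gamma)=\nu(Df(\gamma))$. For $0\le j\le L$, define

$$
S_j(\gamma):\mathcal P^n_{L-j}\to\bigoplus_i\mathcal P_{d_iL-j},\qquad \xi\mapsto Df(\gamma)\xi .
$$

Lemma 1 gives

$$
S_j(\gamma)\text{ is onto}\iff\nu(\gamma)\le L-j+1,\qquad\quad \nu\big(\gamma(t^k)\big)\le k\,\nu(\gamma). \tag{3}
$$

The last inequality follows by substituting $t^k$ into a kernel basis. As in [11], we call $\gamma$ *free* if $\nu(\gamma)\le L$, and *very free* if $\nu(\gamma)\le L-1$.

A *cone curve* is a nonconstant real polynomial $z$ with $h(z)\equiv0$ and $z(t)\ne0$ for all $t\in\mathbb C$. The matrix $Dh(z)$ is again minimal. We define $\nu(z)$ and $S_j(z)$ with $h$ in place of $f$, and (3) remains valid.

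We will use two facts from semialgebraic geometry [13, Chapters 6 and 7]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on a subset of a semialgebraic manifold is defined and $C^1$ near every point of its domain outside a null set.

**Lemma 2.** *There is a null set $\mathcal Z\subset\mathcal V$ such that every $a\notin\mathcal Z$ that lies on an equilibrium curve lies on a free one. If a free curve exists, then $m>e$.*

*Proof.* Fix $L\ge1$. For each point $a$ that admits one, select semialgebraically an equilibrium curve $\gamma_a$ of degree $L$ through $a$. Outside a null set, we may differentiate $f(\gamma_a)=0$ with respect to $a$ along a basis of the tangent space of $\mathcal V$. This gives $m$ kernel vectors of $Df(\gamma_a)$, of degree at most $L$, with independent values at $t=0$. By Lemma 1, $\gamma_a$ is free. Let $\mathcal Z$ be the union of these null sets over $L$.

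If $\gamma$ is free of degree $L$, then $\dot\gamma$ is a nonzero kernel vector of degree $L-1$. Lemma 1 gives $eL<mL$. ∎

To construct curves when $m>e$, we start at infinity. We need two published theorems.

* A smooth connected complex projective variety with ample anticanonical bundle is rationally connected [8], [9].
* Let $D$ be a smooth projective real variety that is rationally connected over $\mathbb C$. Every real point of $D$ lies in $\varphi(\mathbb P^1(\mathbb R))$ for some real morphism $\varphi:\mathbb P^1\to D$ such that $\varphi^*T_D$ is ample [10, Theorem 1.4].

On $\mathbb P^1$, a bundle is ample when it is a sum of line bundles of positive degree.

**Lemma 3.** *Suppose that $m>e\ge1$, and let $c\ne0$ be a real zero of $h$. There is a cone curve $z$ of some degree $J\ge3$ with $z(0)=c$ and $\nu(z)\le J-3$.*

*Proof.* The variety $D=\{h=0\}\subset\mathbb P^{n-1}$ is a smooth complete intersection of dimension $m-1\ge1$, so it is connected over $\mathbb C$. Its anticanonical bundle $\mathcal O(n-\sum_i d_i)=\mathcal O(m-e)$ is ample. The two theorems therefore give a morphism $\varphi$ through $[c]$.

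Represent $\varphi$ by a vector $Z(t_0,t_1)$ of real forms of degree $J_0\ge1$ without a common zero on $\mathbb P^1$. After a real reparametrization and a rescaling, $Z(1,0)=c$. Let $\mathcal K$ be the kernel of

$$
Dh(Z):\mathcal O(J_0)^n\to\bigoplus_i\mathcal O(d_iJ_0).
$$

Homogenizing the basis (2) for $Dh(Z(1,t))$ gives $\mathcal K\cong\bigoplus_j\mathcal O(J_0-\nu_j)$. The Euler sequence gives an exact sequence

$$
0\to\mathcal O\xrightarrow{\ Z\ }\mathcal K\to\varphi^*T_D\to0 .
$$

Suppose that some $\nu_j\ge J_0$. Then there is a nonzero map $\psi:\mathcal K\to\mathcal O$. The partial derivatives $\partial_0Z$ and $\partial_1Z$ are sections of $\mathcal K(-1)$. They are annihilated by $\psi$, because $\mathcal O(-1)$ has no nonzero section. The identity $J_0Z=t_0\partial_0Z+t_1\partial_1Z$ then gives $\psi(Z)=0$. Thus $\psi$ induces a nonzero map from the ample bundle $\varphi^*T_D$ to $\mathcal O$, which is impossible.

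Hence all $\nu_j\le J_0-1$. By (3), the curve $z(t)=Z(1,t^3)$ has the required properties, with $J=3J_0$. ∎

Attaching such a curve at infinity makes a free curve very free.

**Lemma 4.** *If $a$ lies on a free equilibrium curve, then it lies on a very free one.*

*Proof.* If $e=0$, then $\mathcal V$ is an affine space, and every line in it has $\nu=0$ and is very free.

Let $e\ge1$, and let $\gamma$ be a free curve through $a$, with degree $L$ and leading coefficient $c$. By Lemma 2, $m>e$. Take $z$ from Lemma 3 with $z(0)=c$. For $p\in\mathcal P_L^n$, $q\in\mathcal P_{J-1}^n$ and a parameter $\eta$, put

$$
x(t)=p(t)+\eta\,t^{L+1}q(\eta t).
$$

The coefficient of $t^j$ in $x$ carries the factor $\eta^{\max(j-L,0)}$. Let $H_\eta(p,q)$ list the coefficients of each $f_i(x(t))$, with the coefficient of $t^k$ divided by $\eta^{\max(k-d_iL,0)}$.

A term contributing to $t^k$ is a product of at most $d_i$ coefficients of $x$ whose indices sum to $k$. For $k>d_iL$, its power of $\eta$ is at least $k-d_iL$. Equality holds exactly when there are $d_i$ factors, all of index at least $L$. Thus $H_\eta(p,q)$ is polynomial in $(\eta,p,q)$, and

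$$
H_0(p,q)=\Big(f(p(t)),\ \frac{h(p_L+sq(s))-h(p_L)}{s}\Big),
$$

where $p_L$ is the coefficient of $t^L$ in $p$. This vanishes at $p=\gamma$, $q=(z(s)-c)/s$.

First impose $p(0)=a$, so that the constant coefficients vanish automatically. The derivative of the remaining components of $H_0$ is block triangular, with diagonal blocks $S_1(\gamma)$ and $S_1(z)$. Both are onto by (3). For small $\eta\ne0$, the implicit function theorem gives an equilibrium curve $x_\eta$ through $a$ of degree $L+J$.

Next, along these solutions, restrict the derivative of $H_\eta$ to variations in $\mathcal P_L^n\times\mathcal P_{J-3}^n$. For $\eta\ne0$, this is $S_2(x_\eta)$ in rescaled coordinates, with target

$$
\bigoplus_i\mathcal P_{d_iL}\times\bigoplus_i\mathcal P_{d_iJ-3}.
$$

Its limit at $\eta=0$ is block triangular, with diagonal blocks $S_0(\gamma)$ and $S_3(z)$. These are onto by (3). Hence $S_2(x_\eta)$ is onto for small $\eta\ne0$, and $x_\eta$ is very free. ∎

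Cone curves also produce curves through all distant equilibria.

**Lemma 5.** *If $m>e$, there are $R$ and $L$ such that every $a\in\mathcal V$ with $|a|\ge R$ lies on a very free equilibrium curve of degree at most $L$.*

*Proof.* Lines suffice if $e=0$, so let $e\ge1$. Put $f_i^\lambda(x)=\lambda^{d_i}f_i(x/\lambda)$. This is polynomial in $(\lambda,x)$, and $f^0=h$. Let $\mathcal C$ be the compact set of real unit zeros of $h$.

For $c\in\mathcal C$, take $z$ from Lemma 3 and consider the equation

$$
\frac{f^\lambda(b+tq(t))-f^\lambda(b)}{t}=0,\qquad q\in\mathcal P^n_{J-1}.
$$

At $(\lambda,b)=(0,c)$, it has the solution $q=(z-c)/t$. Its derivative in $q$ there is $S_1(z)$, which is onto. For $(\lambda,b)$ in a neighborhood of $(0,c)$, we obtain a polynomial $\tilde z=b+tq$ of degree $J$ with $f^\lambda(\tilde z)\equiv f^\lambda(b)$. Since $S_2(z)$ is onto, we may shrink the neighborhood so that $Df^\lambda(\tilde z)$ maps $\mathcal P^n_{J-2}$ onto $\bigoplus_i\mathcal P_{d_iJ-2}$.

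Finitely many such neighborhoods cover $\{0\}\times\mathcal C$. For nonzero $a\in\mathcal V$, put $\lambda=1/|a|$ and $b=a/|a|$, so that $f^\lambda(b)=0$. By compactness of the unit sphere, $(\lambda,b)$ lies in one of the neighborhoods once $|a|$ is large. Then $\tilde z/\lambda$ is an equilibrium curve through $a$, and it is very free by (3). ∎

## IV. Tight System Interpolation

We now connect equilibrium curves with trajectories. A polynomial that barely moves on $[0,\tau]$ must move substantially on some long time scale, and on that scale its velocity is negligible. The following rescaling argument, in the spirit of Brody's lemma [14], makes this precise. It does not need nondegeneracy.

**Proposition 1.** *Suppose that $a\in\mathcal V$ lies on no equilibrium curve of degree at most $N$. For every $\tau>0$, there is $\varepsilon>0$ such that every nonconstant polynomial trajectory of degree at most $N$ satisfies*

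$$
\max_{t\in[0,\tau]}|x(t)-a|>\varepsilon. \tag{4}
$$

*In particular, $\Sigma_c$ is not a tight $N$-th order interpolator of any model at $a$.*

*Proof.* Otherwise, there are nonconstant trajectories $x^k=\sum_{j\le N}x^k_jt^j$ that converge to $a$ uniformly on $[0,\tau]$. Norms on $\mathcal P_N^n$ are equivalent, so

$$
x_0^k\to a,\qquad 0<\eta_k:=\max_{1\le j\le N}|x_j^k|^{1/j}\to0 .
$$

Put $\gamma^k(s)=x^k(s/\eta_k)$. The largest norm of a nonconstant coefficient of $\gamma^k$ equals one. A subsequence therefore converges to a nonconstant $\gamma\in\mathcal P_N^n$ with $\gamma(0)=a$. Since (1) is a polynomial identity, it holds for all $t$, and

$$
f(\gamma^k(s))=\eta_kE\,\frac{d\gamma^k}{ds}(s)\to0 .
$$

Thus $\gamma$ is an equilibrium curve, a contradiction.

Finally, consider data $(a,u_a,u_1)$ with $u_1\ne u_a$. Any interpolant has a nonconstant input, and hence a nonconstant state. It satisfies (4), however close $u_1$ is to $u_a$. ∎

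For the converse, we combine two time scales. The low-order coefficients meet the endpoint conditions for the linearized system. The high-order coefficients follow an equilibrium curve slowly, which allows the nonlinear equations to hold exactly at a finite degree.

**Proposition 2.** *Let $\Sigma_c$ be nondegenerate, and let a controllable equilibrium $a$ lie on a very free curve of degree $L$. Put $K=2n+2$ and $N=KL\max(1,\deg g)$. For every $\tau>0$, there are $C,\delta>0$ with the following property. Whenever*

$$
\Delta:=|x_0-a|+|x_1-a|+|u_0-u_a|+|u_1-u_a|\le\delta,
$$

*there is a solution $(x,u)\in\mathcal P_N^n\times\mathcal P_N^m$ of (1) that equals $(x_0,u_0)$ at time $0$, equals $(x_1,u_1)$ at time $\tau$, and satisfies*

$$
|x(t)-a|+|u(t)-u_a|\le C\Delta,\qquad t\in[0,\tau]. \tag{5}
$$

*Proof.* **Step 1: the linearization.** Put $A=Df(a)$ and

$$
\beta(y)=\operatorname{col}\big(y(0),y(\tau),Q\dot y(0),Q\dot y(\tau)\big).
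$$

We claim that $\Lambda y=(E\dot y-Ay,\ \beta(y))$ maps $\mathcal P_{K-1}^n$ onto $\mathcal P_{K-1}^r\times\mathbb R^{2n+2m}$.

Let $A^+$ be a right inverse of $A$. For $q\in\mathcal P^r_{K-1}$, the polynomial $y=-A^+\sum_{j\ge0}(EA^+)^jq^{(j)}$ solves $E\dot y-Ay=q$. It remains to assign $\beta(y)$ arbitrarily among solutions of $E\dot y=Ay$.

With $v=Q\dot y$ as input, this equation is feedback equivalent to the linearization at $a$, and so is controllable. Its Brunovský form [15] consists of integrator chains of lengths $\mu_j\le n$. Prescribing $(y,v)$ at both endpoints amounts to prescribing derivatives $0,\dots,\mu_j$ of the first variable of each chain. Hermite interpolation does this in degree at most $2n+1=K-1$, which proves the claim.

**Step 2: the two time scales.** For $y\in\mathcal P^n_{K-1}$ and $w\in\mathcal P^n_{KL-K}$, put

$$
x(t)=a+\eta^Ky(t)+(\eta t)^Kw(\eta t). \tag{6}
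$$

The coefficient of $t^j$ in $x-a$ carries the factor $\eta^{\max(j,K)}$. Let $\Psi_\eta(y,w)$ consist of $\eta^{-K}\beta(x-a)$ and the coefficients of $E\dot x-f(x)$, with the coefficient of $t^k$ divided by $\eta^{\max(k,K)}$.

To see that this is polynomial in $\eta$, expand $f$ about $a$ and examine the terms contributing to $t^k$.

* The term from $E\dot x$ carries $\eta^{\max(k+1,K)}$. After division, it survives at $\eta=0$ only if $k<K$.
* A term from $f$ is a nonempty product of coefficients whose indices $j_1,\dots,j_p$ sum to $k$. Its power of $\eta$ is $\sum_l\max(j_l,K)\ge\max(k,K)$. For $k<K$, equality means $p=1$. For $k\ge K$, equality means that every $j_l\ge K$.

Consequently, $\Psi_0(y,w)$ consists of the three components

$$
E\dot y-Ay+Kt^{K-1}Ew(0),\qquad \beta\big(y+t^Kw(0)\big),\qquad -s^{-K}f\big(a+s^Kw(s)\big). \tag{7}
$$

Let $\gamma$ be the given curve. Put $\Gamma(s)=\gamma(s^K)$ and $w^*=(\Gamma-a)/s^K$. The third component of (7) vanishes at $w^*$ and does not depend on $y$. Its derivative in $w$ is $-S_K(\Gamma)$, which is onto by (3), since $\nu(\Gamma)\le KL-K$.

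The first two components are affine in $y$, with linear part $\Lambda$. By Step 1, they vanish at $(y^*,w^*)$ for some $y^*$. The full derivative of $\Psi_0$ at this point is block triangular with surjective diagonal blocks, so it is onto.

**Step 3: the endpoints.** By the implicit function theorem, there are $\eta_0,\theta>0$ with the following property. For $0<\eta\le\eta_0$ and $|b|\le\theta$, some $(y,w)$ in a fixed bounded set makes (6) a polynomial trajectory with $\beta(x-a)=\eta^Kb$.

The required value of $\beta(x-a)$ is

$$
\beta^*=\operatorname{col}\big(x_0-a,\ x_1-a,\ u_0+g(x_0),\ u_1+g(x_1)\big)=O(\Delta).
$$

If $\beta^*=0$, take $x\equiv a$. Otherwise, take $\eta=(|\beta^*|/\theta)^{1/K}$ and $b=\beta^*/\eta^K$, which is allowed for small $\Delta$. By (6), we have $|x-a|+|\dot x|=O(\eta^K)=O(\Delta)$ on $[0,\tau]$. The input $u=Q\dot x-g(x)$ has degree at most $N$, and (5) follows. ∎

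Together, the two propositions characterize tight interpolation.

**Theorem 1.** *Let $\Sigma_c$ be nondegenerate. For every controllable equilibrium $a$ outside a null subset of $\mathcal V$, the following are equivalent.*

1. *For some order, sampling time and model, $\Sigma_c$ is a tight interpolator at $a$.*
2. *The point $a$ lies on an equilibrium curve.*
3. *There is an order $N$ such that, for every sampling time, $\Sigma_c$ is a tight $N$-th order interpolator at $a$ of every model compatible with $a$.*

*Proof.* Let $a\notin\mathcal Z$. Proposition 1 shows that 1) implies 2). Under 2), Lemmas 2 and 4 give a very free curve through $a$. Proposition 2, with $x_1=G(x_0,u_0)$, then gives 3). Finally, 3) implies 1) by taking $G\equiv a$. ∎

Thus a local question about trajectories is decided by the global geometry of the equilibrium set.

## V. The Actuation Threshold

We now express this geometric condition in terms of the number of inputs.

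**Theorem 2.** *Let $\Sigma_c$ be nondegenerate.*

1. *Suppose that $m\le e$. At almost every equilibrium, a gap (4) holds for every $N$ and $\tau$. There, $\Sigma_c$ is not a tight interpolator of any model, for any order or sampling time.*
2. *Suppose that $m>e$. There are $R$ and $N$ such that $\Sigma_c$ is a tight $N$-th order interpolator at every controllable equilibrium with $|a|\ge R$. This holds for every sampling time and every compatible model, with the linear estimate (5).*

*Proof.* If $m\le e$, Lemma 2 shows that no free curve exists, and hence that no point outside $\mathcal Z$ lies on an equilibrium curve. Proposition 1 gives 1). Lemma 5 and Proposition 2 give 2). ∎

**Corollary 1.** *Let $\Sigma_c$ be nondegenerate, with $\mathcal V$ unbounded and at least one equilibrium controllable. The equilibria at which $\Sigma_c$ tightly interpolates some model contain a set of positive measure if and only if*

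$$
m>\sum_{i=1}^{n-m}(d_i-1).
$$

*If all $d_i=d$, this condition is $m>(1-1/d)n$.*

*Proof.* The homogenized equations $f=0$ define a smooth complete intersection of positive dimension in $\mathbb P^n$, which is therefore irreducible. Uncontrollability is a proper algebraic condition on it, so almost every point of $\mathcal V$ is controllable. The set $\{a\in\mathcal V:|a|>R\}$ is nonempty and open in $\mathcal V$. Now apply Theorem 2. ∎

The linear case needs one input, and each additional degree in an unactuated equation costs exactly one more.

**Remark 1.** For all $n$, $m$ and $d_i$, the hypotheses of Corollary 1 hold on a nonempty open set of systems. A real zero of $h$ at which $Dh$ has rank $r$ persists as a zero of $f^\lambda$, so a nonzero such point makes $\mathcal V$ unbounded. Take a controllable linear system $E\dot x=Ax$ and $0\ne c\in\ker A$, and put

$$
f_i(x)=(Ax)_i\,(1+c^\top x)^{d_i-1}.
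$$

The origin is a controllable equilibrium, $h(c)=0$, and $Dh(c)$ has rank $r$. Under small perturbations, the controllable equilibrium and the full-rank zero both persist, and a generic perturbation is nondegenerate.

**Remark 2.** The restriction $|a|\ge R$ cannot be dropped. Equilibrium curves are unbounded, so Proposition 1 excludes every bounded component of $\mathcal V$. For $n=4$ and $m=3$, a generic small cubic perturbation of $f=(x_1-2)(|x|^2-1)$ has such a component, although $m>e=2$.

## VI. System Interpolation Without Tightness

Theorem 2 leaves room for interpolants that make large excursions. We now exclude these as well, under stronger underactuation.

**Theorem 3.** *Let $\Sigma_c$ be nondegenerate, with $n+m\le2e$. The initial values $(x(0),u(0))$ of all polynomial solutions of (1) form a null subset of $\mathbb R^{n+m}$. In particular, $\Sigma_c$ is not an interpolator of any model, for any order or sampling time. If all $d_i=d$, the hypothesis is $m\le\frac{2d-3}{2d-1}n$.*

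*Proof.* Suppose that the initial values have positive measure. Then so do the pairs $(x(0),Q\dot x(0))$, because $(x,u)\mapsto(x,u+g(x))$ is a diffeomorphism. Constant trajectories contribute a null set. Hence trajectories of some exact degree $L\ge1$ contribute positive measure.

Semialgebraic selection gives a $C^1$ family of these trajectories, parametrized by an open set of pairs $(x(0),Q\dot x(0))$. Fix a member $x$ and put $M=Df(x)$. Differentiating the family gives $n+m$ solutions $\xi\in\mathcal P_L^n$ of $E\dot\xi=M\xi$, with independent values $(\xi(0),Q\dot\xi(0))$. The vectors $\operatorname{col}(\xi,\dot\xi,E\ddot\xi)$ lie in the kernel of

$$
\mathcal M=\begin{bmatrix}M&-E&0\\ \dot M&M&-I_r\end{bmatrix}.
$$

The blocks $-E$ and $-I_r$ show that $\mathcal M$ has rank $2r$ for every complex $t$. Let $c$ be the leading coefficient of $x$. Comparing coefficients of $t^{d_iL}$ in (1) gives $h(c)=0$. The leading row coefficient matrix of $\mathcal M$ has the form

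$$
\begin{bmatrix}Dh(c)&*&0\\0&Dh(c)&*\end{bmatrix},
$$

and so has rank $2r$. Thus $\mathcal M$ is minimal. Its row degrees sum to $2eL$, and its kernel has rank $2n-r=n+m$.

The vectors constructed above give $\nu(\mathcal M)\le L$. The choice $\xi=\dot x$ gives a nonzero kernel vector of degree $L-1$. By Lemma 1, $2eL<(n+m)L$, a contradiction. ∎

For almost every quadratic system, we can reach the full threshold. The proof combines an algebraic closedness statement with a single example, a pattern familiar from Jouanolou's work on foliations without algebraic leaves [16].

**Theorem 4.** *Let $m\le n/2$. For almost every $r$-tuple $h$ of real quadratic forms, the following holds whenever $f-h$ is affine. For each $x_0$ and $N$, only finitely many polynomial trajectories of degree at most $N$ start at $x_0$. In particular, $\Sigma_c$ is not an interpolator of any model, for any order or sampling time.*

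*Proof.* Let $\mathcal B_N$ be the set of complex $h$ for which

$$
E\dot z=h(z),\qquad z=\sum_{j=1}^Nz_jt^j \tag{8}
$$

has a nonzero complex solution. Replace each entry of $z_j$ by the $(j+1)$-th power of a new variable. The coefficient equations of (8) become homogeneous in these variables. By the main theorem of elimination theory, $\mathcal B_N$ is algebraic.

To see that it is a proper subset, use $m\le r$ to define

$$
h_i(x)=x_{r+i}^2-x_i^2\quad(i\le m),\qquad h_i(x)=x_i^2\quad(m<i\le r).
$$

The resulting system splits into blocks $\dot p=(q-p)(q+p)$ and $\dot p=p^2$. The second kind has no nonzero polynomial solution. In the first kind, suppose that $(p,q)$ has degree $k\ge1$. One factor has degree $k>\deg\dot p$, so the other must vanish. Then $\dot p=0$ and $q=\pm p$, a contradiction. All polynomial solutions are thus constant, and this $h$ lies in no $\mathcal B_N$. Consequently, almost every real $h$ lies outside $\bigcup_N\mathcal B_N$.

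Fix such an $h$, and fix $f$, $x_0$ and $N$. The complex solutions $x=\sum_{j\le N}x_jt^j$ of $E\dot x=f(x)$ that start at $x_0$ form an affine algebraic set. Suppose that it is unbounded. Along an unbounded sequence, put

$$
\lambda=\max_{1\le j\le N}|x_j|^{1/(j+1)}\to\infty,\qquad z(t)=\lambda^{-1}x(t/\lambda).
$$

The largest norm of a nonconstant coefficient of $z$ is one, and $z(0)\to0$. Moreover, $E\dot z=h(z)+O(1/\lambda)$ coefficientwise. A subsequence converges to a nonzero solution of (8), a contradiction.

A bounded complex affine algebraic set is finite. Hence only finitely many values of $u(0)$ occur at $x_0$ in order $N$, whereas interpolation requires all of them. ∎

## VII. Examples

The following systems lie on opposite sides of the quadratic threshold.

**Example 1.** Perturb the double integrator used in [1] to

$$
\dot x_1=x_2+\alpha(x_2^2-x_1^2),\qquad \dot x_2=u,\qquad \alpha\ne0 .
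$$

Here $m=e=1$. With $y=x_2+1/(2\alpha)$, the first equation becomes

$$
\dot x_1+\frac1{4\alpha}=\alpha(y-x_1)(y+x_1).
$$

The degree argument in the proof of Theorem 4 shows that every nonconstant polynomial trajectory satisfies $y=\pm x_1$ and $\dot x_1=-1/(4\alpha)$. All such trajectories therefore lie on two lines.

For $\alpha=0$, the system is a fifth-order interpolator [1]. For every $\alpha\ne0$, it interpolates no model at any order, although it remains feedback linearizable near the origin.

**Example 2.** Consider the nondegenerate system

$$
\dot x_1=1-x_1^2+x_2x_3,\qquad \operatorname{col}(\dot x_2,\dot x_3)=u,
$$

for which $m=2=e+1$. Its equilibria form a one-sheeted hyperboloid, so each lies on a real line of equilibria. These lines are free, since (2) gives $\nu_1+\nu_2=1$. By Lemma 4 and Proposition 2, tight interpolation holds at every controllable equilibrium, that is, whenever $(x_2,x_3)\ne0$.

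This system is also a 22nd-order interpolator of every model, for all data and every $\tau$. To see this, put $\omega=t^2(t-\tau)^2$. Choose $p$ of degree exactly four and $q$ of degree at most three, with the endpoint values and derivatives required of $x_2$ and $x_3$, respectively.

At each complex root $t_0$ of $p\omega$, of multiplicity $k$, consider the local solution of $\dot v=1-v^2+pq$. Its value at $t_0$ is taken to be the required value of $x_1$ if $t_0\in\{0,\tau\}$, and zero otherwise. Require $x_1$ to agree with this solution through order $k$. These are at most 14 Hermite conditions, symmetric under conjugation. They have a real solution $x_1$ of degree at most 13.

By construction, $\dot x_1+x_1^2-1-pq=p\omega\sigma$ for some real polynomial $\sigma$. Set $x_2=p$ and $x_3=q+\omega\sigma$. The dynamics and all endpoint conditions then hold. Finally, $px_3=\dot x_1+x_1^2-1$ gives $\deg x_3\le22$.

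## VIII. Conclusion

For nondegenerate polynomial systems, tight interpolation is governed by polynomial curves of equilibria. With at most $\sum_i(d_i-1)$ inputs, it fails at almost every equilibrium, regardless of the order, the sampling time and the model. With more inputs, it holds at all sufficiently distant controllable equilibria, with an inter-sample deviation that is linear in the endpoint data. Without tightness, almost every quadratic system still needs more than $n/2$ inputs.

Three questions remain open. For $d\ge3$ and $\frac{2d-3}{2d-1}n<m\le(1-1/d)n$, we have not excluded interpolation with large excursions. We do not know whether, above the threshold, tight interpolation is possible at almost every controllable point of each unbounded component of $\mathcal V$. Finally, the order in Theorem 2 is not explicit, because it depends on the degrees of the curves supplied by [10].
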